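# The exact residual threshold for nearly consistent split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the split variational inequality problem usually assume that a solution exists, although an arbitrarily small error in the data can destroy this property. In this paper, we determine what can be computed without it, for monotone Lipschitz mappings and with accuracy measured by the resolvent residual. Suppose that some point has residual at most $\eta$ and lies within distance $R>\eta$ of the initial point, in the graph norm of the linear operator. We prove that $\sqrt{\eta^2+R\eta}$ is the exact threshold of tractability. Every larger residual can be reached with a number of resolvent evaluations independent of the dimension. Reaching any fixed smaller residual is NP-hard, already for a linear program coupled with one linear equation of sufficiently large fixed norm. For each target strictly between $\eta$ and the threshold, the worst-case number of queries in dimension $d$ is $s^{-d+o(d)}$, and we find $s\in(0,1)$ exactly. As an application, we show that the best iterate of the method of Tian and Jiang attains the threshold up to a constant factor.

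**MSC:** 47H05; 47J20; 65K15; 68Q17

**Keywords:** split variational inequality problem; inconsistent problem; extragradient method; Tikhonov regularization; oracle complexity; hardness of approximation

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. For $f:C\to H_1$, the variational inequality problem (VIP) of Stampacchia [1] asks for $x^*\in C$ such that
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$
We write $\operatorname{VI}(C,f)$ for its solution set. When $f$ is monotone and Lipschitz continuous, the standard algorithm is Korpelevich's extragradient method [2].

The split feasibility problem (SFP) of Censor and Elfving [3] asks for $x^*\in C$ with $Ax^*\in Q$. Its standard algorithm is Byrne's $CQ$ method [4].

Censor, Gibali and Reich [5] unified the two in the split variational inequality problem (SVIP):
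$$x^*\in\operatorname{VI}(C,f)\quad\text{and}\quad Ax^*\in\operatorname{VI}(Q,g). \tag{1.2}$$
Tian and Jiang [6] studied it through the problem
$$x^*\in\operatorname{VI}(C,f)\quad\text{and}\quad Ax^*\in\operatorname{Fix}(T), \tag{1.3}$$
where $T:H_2\to H_2$ is nonexpansive. Their method alternates a $CQ$ step with an extragradient step, starting from $x_1\in C$:
$$\begin{cases}y_n=P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\ t_n=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}=P_C(y_n-\lambda_nf(t_n)).\end{cases} \tag{1.4}$$

**Theorem 1.1** ([6]) *Let $A\ne0$ and let $f$ be monotone and $k$-Lipschitz continuous. Let $\{\gamma_n\}$ and $\{\lambda_n\}$ lie in compact subintervals of $(0,1/\|A\|^2)$ and $(0,1/k)$, respectively. If the solution set $\Gamma$ of (1.3) is nonempty, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

The hypothesis $\Gamma\ne\emptyset$ is fragile. For example, if $f$ and $g$ are strongly monotone, then (1.2) requires $A$ to send one particular point exactly to another. With measured data, one can only expect that some point nearly solves the problem. The question is whether a comparably good point can be computed.

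To state it precisely, let $f$ and $g$ be monotone and Lipschitz continuous, let $N_C$ and $N_Q$ denote the normal cones, and put
$$J_1=(I+f+N_C)^{-1},\qquad J_2=(I+g+N_Q)^{-1}.$$
For problem (1.3), put $J_2=(I+T)/2$ instead. Define the *residual* and the *graph norm* by
$$\rho(x)^2=\|x-J_1x\|^2+\|Ax-J_2Ax\|^2,\qquad \|x\|_A^2=\|x\|^2+\|Ax\|^2. \tag{1.5}$$
The solutions are the zeros of $\rho$. For the SFP, $\rho(x)^2$ is the usual proximity function $\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2$.

Fix an initial point $x_1$ and numbers $0<\eta<R$. We call the problem *$(\eta,R)$-consistent* if
$$\rho(w)\le\eta\quad\text{and}\quad\|w-x_1\|_A\le R\quad\text{for some }w\in H_1. \tag{1.6}$$

For the VIP alone and for the SFP alone, one can compute points whose residual is arbitrarily close to $\eta$ or smaller (Remark 3.2). We show that this fails for their combination, where the limit of efficient computation is
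$$\tau=\sqrt{\eta^2+R\eta}. \tag{1.7}$$
Our results for $(\eta,R)$-consistent problems are as follows.

- Residual $(1+\delta)\tau$ is reached at a cost independent of the dimension, without knowledge of $\eta$ or $R$ (Theorem 3.1).
- Any fixed residual in $[\eta,\tau)$ is NP-hard to reach, even if $f$ is constant, $C$ is a polyhedral cone, $H_2=\mathbb R$ and $Q$ is a point. Here $\|A\|$ is a constant depending on the target, and $\|A\|=1$ suffices below $\tau/\sqrt2$ (Theorem 3.3).
- For a target in $(\eta,\tau)$, the worst-case number of queries is exponential in $\dim H_1$, with an explicitly determined base (Theorem 3.5).

Inconsistent feasibility problems have a large literature, surveyed in [7]. The work closest to ours is that of Combettes and Woodstock [8]; see also [9]. For inconsistent equations with firmly nonexpansive operators, they replace the nonconvex least-squares problem by a monotone variational inequality. Our method applies Tikhonov regularization [10, 11] to their relaxation. A squared error of order $R\eta$ is also known for the related problem of learning a single monotone Lipschitz activation from noisy labels [12].

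Our lower bounds build on the hardness of norm maximization over polytopes [13] and on the classical device of hiding the good points in a small region [14]. We are not aware of an earlier determination of the threshold (1.7) or of the complexity below it.

## 2 Preliminaries

In this section, we collect the known facts that we use and prove three lemmas.

**Definition 2.1** A mapping $G$ on a Hilbert space is *$\gamma$-inverse strongly monotone* ($\gamma$-ism) if
$$\langle Gx-Gy,x-y\rangle\ge\gamma\|Gx-Gy\|^2,\quad\forall x,y.$$
It is *$\mu$-strongly monotone* if the left side is at least $\mu\|x-y\|^2$. It is *firmly nonexpansive* if it is $1$-ism.

**Lemma 2.2** ([15–17])

(i) *$G$ is firmly nonexpansive if and only if $I-G$ is, and if and only if $I-2G$ is nonexpansive.*

(ii) *If $f:C\to H_1$ is monotone and Lipschitz continuous, then $(I+f+N_C)^{-1}$ is defined on all of $H_1$ and is firmly nonexpansive. Its fixed point set is $\operatorname{VI}(C,f)$.*

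(iii) *If $G$ is $\gamma$-ism and $\mu$-strongly monotone, then $I-\gamma G$ is $\sqrt{1-\gamma\mu}$-Lipschitz continuous.*

(iv) *(Kirszbraun) A nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.*

If $f$ is $k$-Lipschitz continuous and $x\in C$, the identity $J_1x=P_C(x-f(J_1x))$ gives
$$(1-k)\|x-J_1x\|\le\|x-P_C(x-f(x))\|\le(1+k)\|x-J_1x\|.$$
Thus, once $f$ is scaled so that $k<1$, the residual is equivalent to the usual stopping test, and $J_1x$ can be computed by iterating a contraction. For constant $f$ we have $J_1x=P_C(x-f)$.

**Lemma 2.3** (Rogers [18]) *There is an absolute constant $c_0$ such that, for $d\ge9$ and $0<s\le1$, the unit ball of $\mathbb R^d$ can be covered by at most $c_0d^{5/2}s^{-d}$ balls of radius $s$.*

The next lemma is a gap version of the inapproximability of norm maximization [13]. We derive the form that we need.

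**Lemma 2.4** *Fix $\delta\in(0,1)$. Consider polytopes $K$, given by rational inequalities, that contain $0$ and lie in the Euclidean unit ball. It is NP-hard to distinguish between the following cases:*

(a) *$K$ contains a unit vector;*

(b) *every point of $K$ has norm at most $\delta$.*

*Proof* An instance of Label Cover consists of a biregular bipartite graph, a finite alphabet for each side, and a map $\pi_{uv}$ from left labels to right labels for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. By [19–21], for alphabets depending only on $\delta$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta^2$ can be satisfied. Taking disjoint copies, we may assume that the number $n$ of vertices is a square.

Let $K_0$ consist of the nonnegative vectors $\xi$, with one block for each vertex, such that every block has sum at most $1$ and
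$$\xi_{v,j}=\sum_{i:\,\pi_{uv}(i)=j}\xi_{u,i}\quad\text{for every edge }uv\text{ and right label }j.$$
Put $K=K_0/\sqrt n$. This polytope contains $0$ and lies in the unit ball. A labeling that satisfies every edge gives a unit vector in $K$.

Conversely, let $\xi\in K_0$. Label the vertices independently, using the blocks of $\xi$ as probabilities and assigning any remaining probability arbitrarily. An edge $uv$ is satisfied with probability at least $\|\xi_v\|^2$, and $\|\xi_v\|^2\ge\|\xi_u\|^2$. If no labeling satisfies more than a fraction $\delta^2$ of the edges, biregularity shows that the mean squared norm of the blocks on each side is at most $\delta^2$. Hence $\|\xi\|^2\le\delta^2n$. $\square$

From now on, we use the notation
$$H=H_1\times H_2,\qquad Lx=(x,Ax),\qquad V=L(H_1),\qquad F(x,y)=(x-J_1x,\ y-J_2y).$$
Then $V$ is a closed subspace, $F$ is firmly nonexpansive, $\|x\|_A=\|Lx\|$ and $\rho(x)=\|FLx\|$. In particular, $\rho$ is $1$-Lipschitz continuous for $\|\cdot\|_A$. For $\mu>0$, the inequality $\|u+\mu v\|^2\le(1+\mu)(\|u\|^2+\mu\|v\|^2)$ shows that $F+\mu I$ is $\frac1{1+\mu}$-ism.

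By Lemma 2.2(iii), for $a\in V$ the mapping
$$z\mapsto z-\frac{P_VFz+\mu(z-a)}{1+\mu} \tag{2.1}$$
is a contraction of $V$ with constant $(1+\mu)^{-1/2}$. Its fixed point $z(\mu,a)$ is the unique solution in $V$ of
$$P_VFz+\mu(z-a)=0. \tag{2.2}$$

**Lemma 2.5** *Let $a,z^*\in V$, $\mu>0$ and $z=z(\mu,a)$. Put $u=Fz^*$. Then*
$$\|z-z^*\|\le\|a-z^*\|+\|u\|/\mu, \tag{2.3}$$
$$\|Fz\|^2\le\Big(1+\frac1{2\mu}\Big)\|u\|^2+\frac\mu2\|a-z^*\|^2. \tag{2.4}$$
*Moreover, whenever $t,m>0$ satisfy $\mu=(1+t)/(m+2)$,*
$$\|Fz\|^2\le\Big(1+\frac1t\Big)\|u\|^2-\frac{\|P_Vu\|^2}t+\frac{\|(1+t)(a-z^*)-mP_Vu\|^2}{4(m+2+t)}. \tag{2.5}$$

*Proof* Decompose $u=u'+u''$ and $Fz-u=b'+b''$ along $V\oplus V^\perp$. Equation (2.2) says that $b'=\mu(a-z)-u'$. Since $z-z^*\in V$, firm nonexpansiveness gives
$$\|b'\|^2+\|b''\|^2\le\langle b',z-z^*\rangle. \tag{2.6}$$
The right side equals $\langle\mu(a-z^*)-u',z-z^*\rangle-\mu\|z-z^*\|^2$, and its nonnegativity proves (2.3).

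Substituting $z=a-(u'+b')/\mu$ in (2.6), we get
$$\|b''\|^2\le\langle b',a-z^*-u'/\mu\rangle-(1+1/\mu)\|b'\|^2.$$
Using $(1+t)/\mu=m+2$, we obtain
$$\begin{aligned}\|Fz\|^2&\le\|u'+b'\|^2+(1+1/t)\|u''\|^2+(1+t)\|b''\|^2\\&\le\|u'\|^2+(1+1/t)\|u''\|^2+\langle b',(1+t)(a-z^*)-mu'\rangle-(m+2+t)\|b'\|^2.\end{aligned}$$
Maximizing over $b'$ proves (2.5).

Finally, take $t=2\mu$ and $m=1/\mu$. Then $\mu=(1+t)/(m+2)$ and $2(1+t)^2/\mu+m^2t=4(m+2+t)$. By the Cauchy–Schwarz inequality, the last term of (2.5) is at most $\frac\mu2\|a-z^*\|^2+\|u'\|^2/t$. This proves (2.4). $\square$

The complexity below the threshold will be described by the function $\Phi:[0,1]\to(0,\infty)$ defined by
$$\Phi(s)^2=\max_{0\le p\le\eta}\Big\{(1-s^2)p^2+\Big(\sqrt{\eta^2-p^2}+s\sqrt{p(R-p)}\Big)^2\Big\}. \tag{2.7}$$

**Lemma 2.6** *Let $0<\eta<R$. Then $\Phi$ is continuous and strictly increasing, with $\Phi(0)=\eta$ and $\Phi(1)=\tau$. For each $s\in(0,1]$, there are positive numbers $p,q,\Delta,t,m$ such that*
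$$p^2+q^2=\eta^2,\quad\Delta^2=s^2p(R-p),\quad q=t\Delta,\quad s^2tm=2,\quad(1+t)R=(m+4+2t)p \tag{2.8}$$
*and*
$$\Phi(s)^2=(1-s^2)p^2+(q+\Delta)^2=\eta^2+q^2/t+s^2p^2(m+2+t). \tag{2.9}$$

*Proof* Continuity and $\Phi(0)=\eta$ are clear. With $q=\sqrt{\eta^2-p^2}$ and $\Delta=s\sqrt{p(R-p)}$, the expression maximized in (2.7) is
$$\psi_s(p)=\eta^2+s^2p(R-2p)+2q\Delta.$$
For $s>0$, its derivative tends to $+\infty$ at $0$ and to $-\infty$ at $\eta$. So a maximizer $p$ is interior, and with $t=q/\Delta$ it satisfies
$$0=\psi_s'(p)=s^2\big((1+t)R-(4+2t)p\big)-2p/t.$$
Putting $m=2/(s^2t)$ gives (2.8). Writing $2q\Delta=q^2/t+t\Delta^2$ gives (2.9).

By (2.8) we have $R>2p$, so $\psi_{s'}(p)>\psi_s(p)>\eta^2$ for $s'>s$. Hence $\Phi$ is strictly increasing.

For $s=1$, (2.8) gives $p=tR/(2+2t)$, and then $\eta^2=p^2+t^2p(R-p)=t^2R^2/4$. Therefore
$$\Phi(1)^2=(1+t)^2p(R-p)=t(2+t)R^2/4=R\eta+\eta^2.\qquad\square$$

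## 3 Main results

First, we give a method that reaches the threshold. Let $\alpha\ge\|A\|$. For $\mu>0$, put $\gamma(\mu)=1/((1+\mu)(1+\alpha^2))$ and
$$S_\mu x=x-\gamma(\mu)\big[(I-J_1)x+A^*(I-J_2)Ax+\mu(I+A^*A)(x-x_1)\big]. \tag{3.1}$$

**Theorem 3.1** *Let $J_1$ and $J_2$ be firmly nonexpansive mappings on real Hilbert spaces $H_1$ and $H_2$, let $\|A\|\le\alpha$, and let $\delta\in(0,1]$. For $j=0,1,\dots$, define*
$$\mu_j=(1+\delta)^{-j},\qquad n_j=\Big\lceil\frac{2}{\gamma(\mu_j)\mu_j}\log\frac{8\sqrt{1+\alpha^2}}{\delta\sqrt{\mu_j}}\Big\rceil,\qquad v_j=S_{\mu_j}^{\,n_j}x_1.$$
*Suppose that (1.6) holds with $0<\eta<R$, and let $j$ be the first index with $\mu_j\le\eta/R$. Then*
$$\rho(v_j)\le(1+\delta)\sqrt{\eta^2+R\eta}. \tag{3.2}$$
*Computing $v_0,\dots,v_j$ and their residuals takes*
$$O\Big(\frac{(1+\alpha^2)R}{\delta\eta}\log\frac{2(1+\alpha)R}{\delta\eta}\Big)$$
*evaluations of $J_1,J_2,A$ and $A^*$, with an absolute implied constant.*

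*Proof* The bracket in (3.1) is $L^*(FLx+\mu L(x-x_1))$. As a function of $x$, it is $\gamma(\mu)$-ism and $\mu$-strongly monotone. By Lemma 2.2(iii), $S_\mu$ is a contraction with constant at most $e^{-\gamma(\mu)\mu/2}$. Since $\ker L^*=V^\perp$, its fixed point $x_\mu$ satisfies $Lx_\mu=z(\mu,Lx_1)$.

Applying Lemma 2.5 with $z^*=Lw$, we obtain
$$\rho(x_\mu)^2\le\eta^2+\frac{\eta^2}{2\mu}+\frac{\mu R^2}2,\qquad\|x_\mu-x_1\|_A\le2R+\frac\eta\mu. \tag{3.3}$$
For $\mu=\mu_j$ we have $\mu\le\eta/R<(1+\delta)\mu$. Hence $\rho(x_\mu)\le(1+\delta/4)\tau$ and $\|x_\mu-x_1\|_A\le4R$. By the choice of $n_j$,
$$\|v_j-x_\mu\|_A\le4R\sqrt{1+\alpha^2}\,e^{-n_j\gamma(\mu)\mu/2}\le\frac{\delta R\sqrt\mu}2\le\frac{\delta\tau}2.$$
The Lipschitz continuity of $\rho$ gives (3.2). The cost estimate follows from $\sum_{i\le j}\mu_i^{-1}\le4R/(\delta\eta)$. $\square$

**Remark 3.2**

(i) By keeping the $v_j$ of smallest residual, the method needs neither $\eta$ nor $R$. For $\mu=\eta/R$, (3.3) gives $\rho(x_\mu)\le\tau$ exactly.

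(ii) For the SFP, $x_\mu$ minimizes $\rho(x)^2+\mu\|x-x_1\|_A^2$. Hence $\rho(x_\mu)^2\le\eta^2+\mu R^2$.

(iii) For a single VIP we have $H_2=\{0\}$ and $V=H$. Then $z(\mu,\cdot)$ is the resolvent of $F/\mu$, so $a\mapsto Fz(\mu,a)=\mu(a-z(\mu,a))$ is $\mu$-Lipschitz continuous. Its norm at $a=Lw$ is at most $\eta$, by (2.3). Hence $\rho(x_\mu)\le\eta+\mu R$.

In cases (ii) and (iii), the bound tends to $\eta$ as $\mu\to0$. We now show that this is lost as soon as $f$ is allowed to be a nonzero constant in the split problem.

Call SVIP (1.2) *linear* if the spaces are Euclidean, $f$ and $g$ are constant, $C$ and $Q$ are polyhedra given by inequalities, and all data, including $x_1$, are rational. Both variational inequalities are then linear programs.

**Theorem 3.3** *Fix rational numbers $0<\eta<R$, $\varepsilon\ge\eta$ and $\alpha>0$.*

(i) *If $\varepsilon>\tau$, then a point with $\rho(x)\le\varepsilon$ can be found in polynomial time for every $(\eta,R)$-consistent linear SVIP with $\|A\|\le\alpha$.*

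(ii) *If $\varepsilon<\alpha\tau/\sqrt{1+\alpha^2}$, then it is NP-hard to distinguish linear SVIPs that are $(\eta,R)$-consistent from those with $\rho(x)>\varepsilon$ for all $x\in H_1$. This holds with $C$ a polyhedral cone, $H_2=\mathbb R$, $Q$ a single point, $g=0$ and $\|A\|=\alpha$.*

*In particular, for every rational $\varepsilon\in[\eta,\tau)$, there is an $\alpha$ for which reaching residual $\varepsilon$ is NP-hard.*

*Proof* (i) Take $\mu=\eta/R$. By (3.3) and the contraction estimate, $\rho(S_\mu^nx_1)\le\varepsilon$ for some $n$ depending only on the four fixed numbers. Each step consists of rational linear algebra and two projections onto rational polyhedra. These are computed exactly in polynomial time [22].

(ii) Choose a rational $h$ with
$$\max\Big\{\frac{\varepsilon\sqrt{1+\alpha^2}}\alpha,\ \frac{R\tau}{R+2\eta}\Big\}<h<\tau.$$
We claim that some rational $\sigma>0$ satisfies
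$$\Big(\frac{R\sigma^2}{1+\sigma^2}\Big)^2+\Big(h-\frac{R\sigma}{1+\sigma^2}\Big)^2<\eta^2. \tag{3.4}$$
For $\sigma^2=\eta/(R+\eta)$, the two fractions are $R\eta/(R+2\eta)$ and $R\tau/(R+2\eta)$. The left side is then smaller than its value at $h=\tau$, which is
$$\frac{\eta^2(R^2+4\tau^2)}{(R+2\eta)^2}=\eta^2.$$
The claim follows by continuity. Since $h>\varepsilon$, we can also fix $\delta\in(0,1)$ with $h-\varepsilon\delta/\sigma>\varepsilon$.

Let $K=\{\xi\in\mathbb R^n:B\xi\le b\}$ be a polytope as in Lemma 2.4. On $H_1=\mathbb R^n\times\mathbb R$, define
$$C=\{(\xi,y):y\ge0,\ \sigma B\xi\le yb\},\qquad f\equiv(0,h),\qquad x_1=(0,h),$$
$$A(\xi,y)=\alpha y,\qquad Q=\{\alpha h\},\qquad g=0.$$
Since $K$ is bounded, $C$ consists of the points with $y\ge0$ and $\sigma\xi\in yK$. The residual is given by
$$\rho(\xi,y)^2=\|(\xi,y)-P_C(\xi,y-h)\|^2+\alpha^2(y-h)^2.$$

*Case (a): $K$ contains a unit vector $e$.* Since $K$ lies in the unit ball, $C$ lies in the half-space $\{y\ge\sigma\langle e,\xi\rangle\}$. The projection of $(Re,0)$ onto this half-space is $\frac R{1+\sigma^2}(e,\sigma)$. This point belongs to $C$, so it equals $P_C(Re,0)$. For $w=(Re,h)$, (3.4) now gives $\rho(w)<\eta$. Also $\|w-x_1\|_A=R$, so the problem is $(\eta,R)$-consistent.

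*Case (b): every point of $K$ has norm at most $\delta$.* Suppose that $\rho(\xi,y)\le\varepsilon$, and put $(\xi',y')=P_C(\xi,y-h)$. If $y'=0$, then
$$\rho(\xi,y)^2\ge y^2+\alpha^2(y-h)^2\ge\frac{\alpha^2h^2}{1+\alpha^2}>\varepsilon^2,$$
a contradiction. So $y'>0$. As $C$ is a cone, $(\xi,y-h)-(\xi',y')$ is orthogonal to $(\xi',y')$. Therefore
$$y'(y'-y+h)=\langle\xi-\xi',\xi'\rangle\le\varepsilon\,\frac{\delta y'}\sigma.$$
It follows that $y-y'\ge h-\varepsilon\delta/\sigma>\varepsilon$, again a contradiction. Hence $\rho>\varepsilon$ everywhere.

Lemma 2.4 proves (ii). Since $\rho(x)^2$ is computable in polynomial time, a polynomial-time algorithm that reaches residual $\varepsilon$ in case (a) would distinguish the two cases. $\square$

**Remark 3.4** Take $\alpha=1$ and $\eta/R$ small. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees residual $M\eta^\theta R^{1-\theta}$ for any fixed $M$ and $\theta>1/2$. In contrast, exact consistency of a linear SVIP can be decided by linear programming.

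Next, we determine the cost of going below the threshold, without any assumption from complexity theory. An algorithm is given $A,x_1,\eta,R$ and $\varepsilon$. A *query* is an evaluation of one of $J_1,J_2,f,g,P_C,P_Q$ at a point of its choice, and all other computation is free.

Let $N_d(\varepsilon)$ be the least $N$ for which some randomized algorithm with at most $N$ queries returns a point with $\rho(x)\le\varepsilon$, with probability at least $1/2$, on every $(\eta,R)$-consistent SVIP with $\dim H_1=d$. The worst case is taken over all $H_2$, $A$, $C$, $Q$ and all monotone Lipschitz continuous $f$ and $g$.

**Theorem 3.5** *Let $0<\eta<R$. If $\varepsilon>\tau$, then $\sup_dN_d(\varepsilon)<\infty$. If $\eta<\varepsilon<\tau$, then*
$$\lim_{d\to\infty}N_d(\varepsilon)^{1/d}=\frac1{\Phi^{-1}(\varepsilon)}>1, \tag{3.5}$$
*where $\Phi$ is defined by (2.7). More precisely, the following hold.*

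(i) *If $s\in(0,1]$ and $\Phi(s)<\varepsilon$, then a deterministic algorithm succeeds with $O(d^{5/2}s^{-d})$ evaluations of $J_1$ and $J_2$. The implied constant depends only on $\eta,R,\varepsilon,s$.*

(ii) *If $s\in(0,1)$, $\Phi(s)>\varepsilon$ and $d\ge3$, then $N_d(\varepsilon)\ge s^{2-d}-1$. This holds already for $C=H_1$, $H_2=\mathbb R$, $Q=\{0\}$ and $g=0$, with bounds on $\|A\|$ and on the Lipschitz constant of $f$ that do not depend on $d$.*

*Proof* In both parts, let $p,q,\Delta,t,m$ be given by Lemma 2.6 for the stated $s$.

(i) After a translation, we may assume that $x_1=0$. Put
$$\mu=\frac{1+t}{m+2},\qquad W=m+2+t,\qquad R_0=R+\frac{m\eta}{1+t}.$$
Fix a positive integer $l$. For $j=1,\dots,l$, cover the ball of radius $jR_0/l$ about $0$ in $V$ by balls of radius $sjR_0/l$. Let $\mathcal A$ be the set of all centers, which we may take to have norm at most $R_0$. As $\dim V=d$, Lemma 2.3 allows $|\mathcal A|=O(ld^{5/2}s^{-d})$.

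Let $w$ satisfy (1.6), and put
$$z^*=Lw,\qquad r=\|P_VFz^*\|,\qquad a^*=z^*+\frac m{1+t}P_VFz^*.$$
Then $\|a^*\|\le R+mr/(1+t)\le R_0$. Hence some $a\in\mathcal A$ satisfies $\|a-a^*\|\le s\|a^*\|+R_0/l$. For this $a$, (2.5) gives
$$\|Fz(\mu,a)\|^2\le\chi(r)+\frac{3(1+t)^2R_0^2}{4Wl}, \tag{3.6}$$
where
$$\chi(r)=\Big(1+\frac1t\Big)\eta^2-\frac{r^2}t+\frac{s^2((1+t)R+mr)^2}{4W}.$$
By (2.8), we have $(1+t)R+mp=2pW$ and $s^2m=2/t$. Therefore
$$\chi'(p)=0,\qquad\chi''=\frac1t\Big(\frac mW-2\Big)<0.$$
It follows from (2.9) that
$$\chi(r)\le\chi(p)=\eta^2+q^2/t+s^2p^2W=\Phi(s)^2.$$

Choose $l$, independently of $d$, so that (3.6) gives $\|Fz(\mu,a)\|\le(\Phi(s)+\varepsilon)/2$. For each center in $\mathcal A$, iterate (2.1) from $0$. By (2.3), the initial error is at most $2R+R_0+\eta/\mu$. So a number of steps independent of $d$ and $A$ reduces it below $(\varepsilon-\Phi(s))/2$. Among the resulting points $Lx$, return the $x$ of smallest residual. This proves (i).

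When $s=1$, the single center $a=0$ suffices. This proves the assertion for $\varepsilon>\tau$.

(ii) We construct a problem with no point of small residual, and then insert such a point in a hidden direction.

*Step 1: a mapping with large norm everywhere.* Put
$$c=\sqrt{1-s^2},\qquad q_0=q+\Delta=(1+t)\Delta,\qquad\kappa=\frac{cp}{q_0},\qquad\beta=1+\frac m{1+t},\qquad\nu=\frac1{1+\beta}.$$
By (2.8),
$$R-p=\Big(\beta+\frac2{1+t}\Big)p,\qquad q_0^2=(1+t)s^2p^2(m+3+t). \tag{3.7}$$
In particular,
$$\kappa^2\le\frac1{(1+t)s^2t}=\frac m{2(1+t)}\le\beta.$$

Define $E:\mathbb R^{d-1}\to\mathbb R^{d-1}\times\mathbb R$ by
$$E(\xi)=\big(\nu\xi,\ q_0+\kappa(cp-\nu\|\xi\|)\big).$$
Since $\nu(1+\kappa^2)\le1$, we have
$$\|E(\xi)-E(\xi')\|^2\le\nu\|\xi-\xi'\|^2=\langle E(\xi)-E(\xi'),(\xi-\xi',0)\rangle. \tag{3.8}$$
The planar vector $(\nu\|\xi\|,\ q_0+\kappa(cp-\nu\|\xi\|))$ has inner product $c^2p^2+q_0^2$ with $(cp,q_0)$. By (2.9) and the Cauchy–Schwarz inequality,
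$$\|E(\xi)\|\ge\Phi(s),\quad\forall\xi\in\mathbb R^{d-1}. \tag{3.9}$$

*Step 2: inserting a point.* For a unit vector $e\in\mathbb R^{d-1}$, let
$$\Omega_e=\{\xi:\langle\xi,e\rangle>c\|\xi\|\},\qquad u_e=(pe,q).$$
Then $Re\in\Omega_e$ and $\|u_e\|=\eta$. Let $\xi\notin\Omega_e$ and $r=\nu\|\xi\|$. We have
$$\begin{aligned}&\langle E(\xi)-u_e,(\xi-Re,0)\rangle-\|E(\xi)-u_e\|^2\\&\quad=\langle\nu\xi-pe,\ \beta\nu\xi-(R-p)e\rangle-(\Delta+\kappa(cp-r))^2\\&\quad\ge\beta r^2-c(R-p+\beta p)r+p(R-p)-(\Delta+\kappa(cp-r))^2\\&\quad=(\beta-\kappa^2)(r-cp)^2\ge0.\end{aligned} \tag{3.10}$$
To check the last equality, note that the quadratic in the third line has leading coefficient $\beta-\kappa^2$. Its value at $r=cp$ is $s^2p(R-p)-\Delta^2=0$. Its derivative there is $c\big(\beta p-(R-p)+2p/(1+t)\big)$, which vanishes by (3.7).

By (3.8), the mapping $U_0(\xi)=(\xi,0)-2E(\xi)$ is nonexpansive. By (3.10) and Lemma 2.2(iv), there is a nonexpansive $U_e:\mathbb R^{d-1}\to\mathbb R^d$ that agrees with $U_0$ outside $\Omega_e$ and satisfies $U_e(Re)=(Re,0)-2u_e$.

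*Step 3: the problems.* Choose $\theta\in(0,1)$ and $\alpha>0$ such that
$$\theta\Phi(s)>\varepsilon\sqrt{1+1/(4\alpha^2)}. \tag{3.11}$$
For $e$ a unit vector or $e=0$, define mappings on $H_1=\mathbb R^d$ by
$$G_e(\xi,y)=\frac\theta2\big((\xi,y)-U_e(\xi)\big),\qquad f_e=G_e\circ(I-G_e)^{-1}.$$
The mapping $G_e$ is firmly nonexpansive and $\theta$-Lipschitz continuous. Hence $I-G_e$ is a bijection, $f_e$ is monotone and $\frac\theta{1-\theta}$-Lipschitz continuous, and $(I+f_e)^{-1}=I-G_e$.

Take $f=f_e$, $C=H_1$, $A(\xi,y)=\alpha y$, $Q=\{0\}$, $g=0$ and $x_1=0$. The residual of this problem satisfies
$$\rho_e(\xi,y)^2=\|G_e(\xi,y)\|^2+\alpha^2y^2.$$
For a unit vector $e$, the point $w=(Re,0)$ has $\rho_e(w)=\theta\eta$ and $\|w\|_A=R$. So the problem is $(\eta,R)$-consistent.

If $\xi\notin\Omega_e$, then $G_e(\xi,y)=G_0(\xi,y)=\theta E(\xi)+(0,\theta y/2)$. By (3.9),
$$\theta\Phi(s)\le\|G_e(\xi,y)\|+|y|/2\le\rho_e(\xi,y)\sqrt{1+1/(4\alpha^2)}.$$
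Thus (3.11) gives $\rho_e(\xi,y)>\varepsilon$ whenever $\xi\notin\Omega_e$.

*Step 4: counting queries.* Let $e$ be uniform on the unit sphere of $\mathbb R^{d-1}$. For fixed $\xi\ne0$, the formula for the area of a spherical cap gives
$$\mathbb P(\xi\in\Omega_e)=\frac{\int_0^sr^{d-3}(1-r^2)^{-1/2}\,dr}{2\int_0^1r^{d-3}(1-r^2)^{-1/2}\,dr}\le\frac{s^{d-2}}2,$$
where the inequality follows by rescaling $r$ in the numerator. For $\xi=0$, the probability is zero.

Consider an algorithm with at most $N$ queries. We may assume that it returns a point on every input. Run it on the problem with $e=0$, and record the following points: $x$ for each query $J_1x$, the point $(I-G_0)^{-1}x$ for each query $f(x)$, and the output. The answers to the other queries do not depend on $e$.

Suppose that no recorded point has its first component in $\Omega_e$. Then the run on problem $e$ with the same random choices receives the same answers and returns the same point. By Step 3, that point has residual larger than $\varepsilon$.

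By Fubini's theorem, there is therefore a unit vector $e$ on which the success probability is at most $(N+1)s^{d-2}/2$. This proves (ii).

Finally, let $s$ tend to $\Phi^{-1}(\varepsilon)$ from below in (i) and from above in (ii). This gives (3.5). $\square$

**Remark 3.6** From (2.7) we have $s\sqrt{\eta(R-\eta)}\le\Phi(s)\le\eta+s\sqrt{R\eta}$. Hence the base in (3.5) satisfies
$$\frac{\sqrt{\eta(R-\eta)}}\varepsilon\le\frac1{\Phi^{-1}(\varepsilon)}\le\frac{\sqrt{R\eta}}{\varepsilon-\eta}.$$
For $\eta\ll\varepsilon<\tau$, it is close to $\sqrt{R\eta}/\varepsilon$.

## 4 Application

In this section, we return to the method and the problems of [6]. We first remove the hypothesis $\Gamma\ne\emptyset$ from the analysis of (1.4).

**Theorem 4.1** *Let $A,f,\{\gamma_n\}$ and $\{\lambda_n\}$ be as in Theorem 1.1, and let $T$ be nonexpansive. Suppose that problem (1.3) is $(\eta,R)$-consistent, where $0<\eta<R$. Then the sequence generated by (1.4) satisfies*
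$$\min_{1\le n\le N}\rho(x_n)\le M\max\Big\{\frac R{\sqrt N},\ \sqrt{R\eta}\Big\},\quad\forall N\in\mathbb N,$$
*where $M$ depends only on $k$, $\|A\|$ and the intervals containing the step sizes.*

*Proof* We write $M_1,M_2,\dots$ for constants, at least $1$, with the same dependence as $M$. Let $w$ satisfy (1.6), and put
$$u=J_1w,\qquad\xi=w-u,\qquad\zeta=(I-T)Au,\qquad r_n=(I-T)Ax_n,\qquad D_n=\|x_n-u\|.$$
Then $u\in C$, $\xi\in f(u)+N_Cu$, $\|\xi\|\le\eta$, $\|\zeta\|\le2(1+\|A\|)\eta$ and $D_1\le2R$. Since $x_n\in C$ and $u=P_C(u-\lambda_n(f(u)-\xi))$, we have
$$\|r_n\|\le\|\zeta\|+2\|A\|D_n,\quad\|y_n-x_n\|\le\gamma_n\|A\|\|r_n\|,\quad\|t_n-u\|\le2\|y_n-u\|+\lambda_n\eta. \tag{4.1}$$

Nonexpansiveness of $T$ gives $2\langle r_n-\zeta,A(x_n-u)\rangle\ge\|r_n-\zeta\|^2$. Together with (4.1), this yields
$$\begin{aligned}\|y_n-u\|^2&\le D_n^2-2\gamma_n\langle r_n,A(x_n-u)\rangle+\gamma_n^2\|A\|^2\|r_n\|^2\\&\le D_n^2-\gamma_n(1-\gamma_n\|A\|^2)\|r_n\|^2+M_1\eta(D_n+\eta).\end{aligned}$$

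The standard extragradient estimate, valid for every $u\in C$ (see the computation in [6, (3.6)–(3.8)]), is
$$\|x_{n+1}-u\|^2\le\|y_n-u\|^2-(1-\lambda_n^2k^2)\|y_n-t_n\|^2+2\lambda_n\langle f(t_n),u-t_n\rangle.$$
Here $\langle f(t_n),u-t_n\rangle\le\langle f(u),u-t_n\rangle\le\langle\xi,u-t_n\rangle$. With $e_n^2=\|r_n\|^2+\|y_n-t_n\|^2$, we obtain
$$D_{n+1}^2+e_n^2/M_2\le D_n^2+M_2\eta(D_n+\eta). \tag{4.2}$$
In particular, $D_{n+1}\le D_n+M_2\eta$. So $D_n\le(2+M_2)R$ for $n\le N_0=\lceil R/\eta\rceil$. Summing (4.2), we get $\sum_{n\le N_0}e_n^2\le M_3R^2$.

Finally, $b_n=(y_n-t_n)/\lambda_n+f(t_n)-f(y_n)$ belongs to $f(t_n)+N_Ct_n$, so $(I-J_1)(t_n+b_n)=b_n$. Hence
$$\|x_n-J_1x_n\|\le2\|b_n\|+\|x_n-t_n\|.$$
Also $\|Ax_n-J_2Ax_n\|=\|r_n\|/2$. By (4.1), $\rho(x_n)\le M_4e_n$. Taking the minimum over $n\le\min\{N,N_0\}$ completes the proof. $\square$

**Remark 4.2** The best iterate cannot be replaced by the limit. Take $H_1=H_2=C=\mathbb R$, $f\equiv\eta$, $T=-I$, $Ax=ax$ with $0<a<1$, $\gamma_n=1/2$, $\lambda_n=1$ and $x_1=0$. Then $\rho(x_1)=\eta$ and $x_{n+1}=(1-a^2)x_n-\eta$. The limit $-\eta/a^2$ has residual at least $\eta/a$, which is arbitrarily large for small $a$.

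The threshold is the same for the other split problems treated in [6]. Consider the problem of finding $x\in\operatorname{VI}(C,f)$, with $f$ monotone and Lipschitz continuous, subject to one of the following conditions.

(a) $Ax$ solves the equilibrium problem for a bifunction $\Theta:Q\times Q\to\mathbb R$. Here $\Theta$ is monotone, vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.

(b) $0\in B(Ax)$, where $B$ is maximal monotone.

(c) $Ax$ minimizes a differentiable convex function $\phi:H_2\to\mathbb R$ over $Q$.

Define $\rho$ by (1.5), where $J_2$ is the resolvent of $\Theta$, of $B$, or of $\nabla\phi+N_Q$, respectively.

**Theorem 4.3** *For each of the classes (a)–(c), Theorem 3.1 and the hardness statement of Theorem 3.3(ii) hold. They also hold for the split minimization problem, that is, for class (c) with $f$ the gradient of a convex function.*

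*Proof* The three resolvents are firmly nonexpansive [15, 23], so Theorem 3.1 applies. The choices $\Theta=0$, $B=N_Q$ and $\phi=0$ all give $J_2=P_Q$, and a constant $f$ is the gradient of a linear function. Thus the instances in Theorem 3.3(ii) belong to each class, with the same residual. $\square$

**Remark 4.4** These results also describe the effect of errors in the data. Suppose that $w$ solves (1.2) for mappings $\tilde f$ and $\tilde g$, while we are given $f$ and $g$. Then $J_1(w+f(w)-\tilde f(w))=w$, and similarly for $J_2$. Hence
$$\rho(w)^2\le\|f(w)-\tilde f(w)\|^2+\|g(Aw)-\tilde g(Aw)\|^2.$$
So errors of size $\eta$ allow a computed residual of order $\sqrt{R\eta}$.

Conversely, take $\alpha=1$ in case (a) of the proof of Theorem 3.3. The point $J_1w$ becomes an exact solution after the vector $f$ and the point of $Q$ are each moved by at most $\eta$. Therefore, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the order $\sqrt{R\eta}$, even for perturbations of consistent problems.

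## 5 Conclusion

For the VIP and for the SFP, a small inconsistency costs no more than its own size. For the SVIP, the best residual that can be guaranteed efficiently is $\sqrt{\eta^2+R\eta}$, so about half of the correct digits are lost in the worst case. These statements concern the residual (1.5). They make no claim about other measures of accuracy, such as gap functions.

Our results go beyond Theorem 1.1 in the following ways.

(i) The hypothesis $\Gamma\ne\emptyset$ is replaced by the stable condition (1.6).

(ii) The threshold of tractability is found exactly, with a method for every larger target and NP-hardness for every smaller one.

(iii) The exponential growth rate of the query complexity is found for every target strictly between $\eta$ and the threshold.

(iv) The best iterate of (1.4) attains the threshold up to a constant factor.
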